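\documentclass[]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{indentfirst}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cP}{\mathcal P}
\newcommand{\half}{{1/2}}

\begin{document}

\title{A Short Proof That the Strang Projector-Splitting Integrator
Is Not Robustly of Second Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
S.~Zhang recently constructed a family of $3\times3$ matrix differential
equations, with rank-two initial data and uniformly bounded derivatives
through order two, on which the exact-subflow Strang projector-splitting
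integrator admits no second-order error bound uniform in the retained
singular values.  We give a short proof of this theorem for the same
family, with the same constants.  Up to a small forcing term, each
substep multiplies the matrix by two rotations.  One induction then
controls the ranks and the projectors, and the error is read from one
component of one unit vector.  The argument also identifies the leading
term of that error for each of Zhang's two equations separately.  An
appendix gives a second family, again depending on the stepsize $h$, for
which the iterates have a closed form and the global error is at least a
fixed multiple of $h$.  Under the same type of assumptions, the method
therefore has no robust order greater than one.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Let $A(t)$ solve the matrix differential equation
\begin{equation}\label{eq:ode}
 \dot A(t)=F(t,A(t)),\qquad A(0)=A^0.
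\end{equation}
In dynamical low-rank approximation \cite{KochLubich}, one follows $A(t)$
on the manifold of rank-$r$ matrices by keeping only the tangential part
of $F$.  The projector-splitting integrator of Lubich and Oseledets
\cite{LubichOseledets} does so by updating the factors of $Y=USV^\top$ in
turn.  For bounded Lipschitz $F$ with normal component at most $\eps$,
and initial error at most $\delta$, Kieri, Lubich, and Walach \cite{KLW}
obtained the estimate
\[
 \norm{Y^n-A(t_n)}\le C(\delta+\eps+h)
\]
for the Lie and the Strang versions.  This estimate is \emph{robust}:
neither $C$ nor the permitted range of stepsizes depends on the retained
singular values.

Robust bounds of higher order are known for other schemes, including the
midpoint basis-update-and-Galerkin integrator \cite{CEKL} and the
increment-based Runge--Kutta methods of Zhang and Hu \cite{ZhangHu}.  For
the Strang version, whose classical order is two, Zhang
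\cite[Theorem~3.1]{Zhang} showed that $h$ cannot be replaced by $h^2$,
even if the subproblems are solved exactly.  That proof rewrites the
factor equations in desingularized coordinates and establishes uniform
$C^3$ bounds for the map formed by twenty substeps.  It then expands the
difference of this map for two equations and transports the local errors
by the exact flow.  The present paper proves the whole theorem without
these constructions.

The proof rests on the fact that each substep is a two-sided rotation, up
to the forcing.  We let a rank-one matrix $uv^\top$ follow the rotations
and write the numerical solution as $uv^\top+h^3D$.  To leading order,
$D$ obeys a five-line recursion, which gives all ranks and projectors.
The error comes from $v$.  A K substep and the adjacent S substep turn
$v$ about the same axis in opposite directions, and their angles fail to
cancel by an explicit multiple of $h^2$.  The resulting drift of the
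second component of $v$ has no counterpart in the exact solution.

The family, and the idea of rapidly turning the directions of a small
singular value, are Zhang's.  So is the use of $h_j=2^{-j^2}$ to absorb
constants that grow geometrically in $j$.  Rotation formulas for the
unforced substeps occur in \cite[Lemma~A.1]{Zhang}, where they preserve
the rank after the forcing has ended; here they carry the entire
argument.  The recursion for $D$ is an instance of the exactness property
of \cite{LubichOseledets} and appears in factor form in
\cite[Section~A.2]{Zhang}.  We prove everything that we use.

Section~\ref{sec:method} fixes the assumptions and the method, and
Section~\ref{sec:family} states the family and the theorem.
Section~\ref{sec:step} analyzes one step, and Section~\ref{sec:global}
sums over the steps.  Appendix~\ref{app:closed}, which the main proof
does not need, gives the family with error of order $h$.

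\section{Assumptions and the Strang step}
\label{sec:method}

We work with $3\times3$ matrices, rank $r=2$, and $0\le t\le1$.  Vectors
carry the Euclidean norm, matrices the Frobenius norm, and derivatives
the induced operator norms.  We write $e_a$ for the coordinate vectors
and $E_{ab}:=e_ae_b^\top$.  Let $\mathcal M_2$ be the manifold of rank-two
matrices.  If $Q$ and $P$ are the orthogonal projectors onto the column
and row spaces of $Y\in\mathcal M_2$, then
\[
 T_Y\mathcal M_2=\{Z:(I-Q)Z(I-P)=0\}.
\]
In particular, $NY+YN'$ is tangent at $Y$ for all matrices $N,N'$.

The assumptions are those of \cite{Zhang}.  For all $t$, all matrices
$X,Z$, and all $Y\in\mathcal M_2$,
\begin{gather}
 \norm{F(t,X)}\le B_F,\qquad
 \norm{F(t,X)-F(t,Z)}\le L_F\norm{X-Z},\label{eq:ass1}\\
 F(t,Y)=M(t,Y)+R(t,Y),\qquad M(t,Y)\in T_Y\mathcal M_2,\label{eq:ass2}\\
 \norm{M(t,Y)}\le B_F,\qquad\norm{R(t,Y)}\le\eps,\qquad
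 \norm{Y^0-A^0}\le\delta,\label{eq:ass3}\\
 \norm{D_X^2F},\quad\norm{\partial_tF},\quad\norm{\partial_t^2F},\quad
 \norm{D_X\partial_tF}\le\kappa.\label{eq:ass4}
\end{gather}

Put $t_n:=nh$ and $t_{n+\half}:=t_n+h/2$.  The step from $Y^n$ to
$Y^{n+1}$ solves exactly five equations of the form
\begin{equation}\label{eq:substep}
 \dot X=\pm\cQ F(t,X)\cP,
\end{equation}
each starting from the terminal matrix of the one before:
\[
\begin{array}{c|c|c|c|c|c}
 \text{substep}&\text{interval}&\text{sign}&\cQ&\cP&\text{factor form of }X\\
 \hline
 K_1&[t_n,t_{n+\half}]&+&I&P_0&KV_0^\top\\
 S_1&[t_n,t_{n+\half}]&-&Q&P_0&U_1SV_0^\top\\
 L&[t_n,t_{n+1}]&+&Q&I&U_1L^\top\\
 S_2&[t_{n+\half},t_{n+1}]&-&Q&P_1&U_1SV_1^\top\\
 K_2&[t_{n+\half},t_{n+1}]&+&I&P_1&KV_1^\top
\end{array}
\]
Here $P_0=V_0V_0^\top$ projects onto the row space of $Y^n$,
$Q=U_1U_1^\top$ onto the column space at the end of $K_1$, and
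$P_1=V_1V_1^\top$ onto the row space at the end of $L$.  Throughout each
substep,
\begin{equation}\label{eq:range}
 X=\cQ X\cP,\qquad\text{so that}\qquad\operatorname{rank}X\le2.
\end{equation}
A step is \emph{rank-admissible} if its five terminal matrices have rank
two.  Equivalently, the K and L factors to be QR-factorized have full
rank and the transferred cores are nonsingular.  Since $F$ is Lipschitz,
every factor substep is then well defined.

Robust second order would mean that
\begin{equation}\label{eq:target}
 \max_{t_n\le1}\norm{Y^n-A(t_n)}\le C(\delta+\eps+h^2)
\end{equation}
for every rank-admissible run with $h\le h_0$ on a problem satisfying
\eqref{eq:ass1}--\eqref{eq:ass4}, where $C$ and $h_0>0$ depend only on
$B_F,L_F,\kappa$.

\section{The counterexample family}
\label{sec:family}

The following definitions are taken from \cite[Section~3]{Zhang}.  For
$j\ge3$ and $\eta\in\{+1,-1\}$, let
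\[
 h=h_j:=2^{-j^2},\qquad A^0=Y^0:=E_{11}+h^3E_{22}.
\]
We suppress the indices $j$ and $\eta$.  The tangential part of the
equation is
\[
 M(X):=q(X)(\Omega X-X\Omega),\qquad\Omega:=E_{31}-E_{13},\qquad
 q(X):=\frac{1+\eta\tanh x_{31}}{\sqrt{1+\norm X^2}}.
\]
The forcing is built from
\begin{gather*}
 \nu(\theta):=\cos(\pi\theta/4)e_2+\sin(\pi\theta/4)e_3,\qquad
 W(\theta):=\nu(\theta)\nu(\theta)^\top,\\
 \psi(x):=x+15x^4-39x^5+34x^6-10x^7,
\end{gather*}
and the phase
\[
 \vartheta(t):=
 \begin{cases}
  t/h,&0\le t\le4jh,\\
  4j+4\psi\bigl((t-4jh)/(4h)\bigr),&4jh\le t\le4(j+1)h,\\
  4(j+1),&4(j+1)h\le t\le1.
 \end{cases}
\]
Note that $4(j+1)h<1$.  The right-hand side is
\begin{equation}\label{eq:field}
 F(t,X):=M(X)+R(t),\qquad R(t):=h^3\dot w(t),\qquad w(t):=W(\vartheta(t)).
\end{equation}
Finally, put $\beta:=27904/16807$ and $\eps_j:=\beta\sqrt2\,(\pi/4)h_j^2$.

\begin{theorem}[Main result]
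\label{thm:main}
For every $j\ge3$ and $\eta=\pm1$, the problem \eqref{eq:field} is
defined on $[0,1]$, its initial matrix has retained singular values $1$
and $h_j^3$, and it satisfies \eqref{eq:ass1}--\eqref{eq:ass4} with
\begin{equation}\label{eq:constants}
 B_F=5,\quad L_F=12,\quad\kappa=123,\quad\norm M\le4,\quad
 \eps=\eps_j,\quad\delta=0.
\end{equation}
For all sufficiently large $j$ and both signs $\eta$, every step of size
$h_j$ contained in $[0,1]$ is rank-admissible, and
\begin{equation}\label{eq:lower}
 \norm{Y^{4j}-A(4jh_j)}\ge\frac{\sqrt2}{64}\,jh_j^2.
\end{equation}
More precisely, as $j\to\infty$,
\begin{equation}\label{eq:asymptotic}
 \bigl(Y^{4j}-A(4jh_j)\bigr)e_2=\eta\,\frac{\sqrt2}{32}\,jh_j^2\,e_1
 +o(jh_j^2).
\end{equation}
Hence \eqref{eq:target} fails: no $C$ and $h_0$ independent of the
retained singular values exist for this problem class.
\end{theorem}

This contains \cite[Theorem~3.1]{Zhang}, which asserts \eqref{eq:lower}
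for at least one of the two signs.  We begin with the constants, whose
verification is routine and close to that in \cite{Zhang}.

\begin{proposition}[Uniform bounds]
\label{prop:bounds}
The bounds \eqref{eq:constants} hold, and $|\dot\vartheta|<2/h$.
\end{proposition}

\begin{proof}
The field $M$ is tangent by Section~\ref{sec:method}.  Write
$M=a\,(\Omega p-p\Omega)$, where $a:=1+\eta\tanh x_{31}$, $p:=X/\mu$, and
$\mu:=(1+\norm X^2)^{1/2}$.  Then $|a|\le2$ and
$\norm{Da},\norm{D^2a},\norm p\le1$.  The symmetric map
$Dp[Z]=Z/\mu-\langle X,Z\rangle X/\mu^3$ has eigenvalues $\mu^{-1}$ and
$\mu^{-3}$, so $\norm{Dp}\le1$.  A further differentiation gives
$\norm{D^2p}\le3\norm X/\mu^3+3\norm X^3/\mu^5\le6$.  Since
$\norm{\Omega Z-Z\Omega}\le2\norm Z$, the product rule yields
\[
 \norm M\le4,\qquad\norm{DM}\le6,\qquad\norm{D^2M}\le30.
\]

Next,
\[
 \psi'=(1-x)^3(1+3x+6x^2+70x^3),\qquad\psi''=60x^2(1-x)^2(3-7x).
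\]
On $[0,1]$ this gives $0\le\psi'\le\psi'(3/7)=\beta<2$, $|\psi''|\le15$,
and $|\psi'''|\le60(2+7/16)<150$.  The pair $(\psi,\psi')$ equals $(0,1)$
at $0$ and $(1,0)$ at $1$, and $\psi'',\psi'''$ vanish at both points.
Thus $\vartheta\in C^3$, and its first three derivatives are bounded by
$\beta/h$, $4/h^2$, and $10/h^3$.  Moreover,
$\norm{W^{(k)}}=(\pi/2)^k/\sqrt2$ for $k\ge1$, which is less than $2,2,3$
for $k=1,2,3$.  By the chain rule,
\[
 \norm R\le\eps_j<1,\qquad\lVert\dot R\rVert\le16h,\qquad
 \lVert\ddot R\rVert\le10\cdot2+3\cdot2\cdot4\cdot2+8\cdot3=92.
\]
Together with $D_X\partial_tF=0$, these estimates prove the claim.
\end{proof}

\section{The error in one step}
\label{sec:step}

In this section and the next, constants in $O(\cdot)$ are absolute, and
$o(\cdot)$ refers to $j\to\infty$, uniformly in the step index and in
$\eta$.  For an orthogonal projector $P$, let $\Omega_P:=P\Omega P$.  This
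matrix is skew-symmetric, so $e^{s\Omega_P}$ is a rotation.

\begin{lemma}[A substep is a two-sided rotation]
\label{lem:rotation}
For a substep \eqref{eq:substep} on $[a,b]$, define its \emph{angle} by
$s:=\pm\int_a^bq(X(t))\,dt$.  Then $|s|\le2h$ and
\begin{equation}\label{eq:rotation}
 X(b)=e^{s\Omega_\cQ}
 \Bigl(X(a)\pm h^3\cQ\bigl(w(b)-w(a)\bigr)\cP+O(h^4)\Bigr)e^{-s\Omega_\cP}.
\end{equation}
If $R=0$ on $[a,b]$, the expression in large parentheses is exactly
$X(a)$.
\end{lemma}

\begin{proof}
By \eqref{eq:range}, $\cQ M(X)\cP=q(X)(\Omega_\cQ X-X\Omega_\cP)$.  With
$s(t):=\pm\int_a^tq(X)$, we therefore have
\[
 \frac d{dt}\Bigl(e^{-s(t)\Omega_\cQ}Xe^{s(t)\Omega_\cP}\Bigr)
 =\pm e^{-s(t)\Omega_\cQ}\,\cQ R\cP\,e^{s(t)\Omega_\cP}
 =\pm h^3\cQ\dot w\cP+O(h^3),
\]
because $|s(t)|\le2h$ and $R=O(h^2)$.  Integrate over $[a,b]$.
\end{proof}

We attach two unit vectors $u,v$ to the numerical solution.  They start
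at $u=v=e_1$, and each substep replaces them by
\begin{equation}\label{eq:uv}
 u\leftarrow e^{s\Omega_\cQ}u,\qquad v\leftarrow e^{s\Omega_\cP}v.
\end{equation}
At the endpoints of the substeps, define $D$ by
\[
 X=uv^\top+h^3D.
\]
Write $u_n,v_n,D_n$ for the values belonging to $Y^n$, so that
$D_0=E_{22}=w(0)$.  In one substep, $u$ and $v$ change by $O(h)$.  As
long as $D$ is bounded, \eqref{eq:rotation} gives
\begin{equation}\label{eq:D}
 D\leftarrow D\pm\cQ\bigl(w(b)-w(a)\bigr)\cP+O(h).
\end{equation}
The next lemma recovers the projectors from $D$ without losing a power
of $h$.

\begin{lemma}[Column and row spaces]
\label{lem:spaces}
Let $z,y$ be unit vectors orthogonal to $e_1$, and let $1/2\le c\le1$.
Suppose that $X=uv^\top+h^3D$ has rank at most two, that $u,v$ are unit
vectors, and that
\[
 h,\quad\norm{u-e_1},\quad\norm{v-e_1},\quad\norm{D-czy^\top}\le\rho.
\]
If $\rho$ is below an absolute constant, then $X$ has rank two.  Its
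column and row projectors are $E_{11}+zz^\top+O(\rho)$ and
$E_{11}+yy^\top+O(\rho)$.
\end{lemma}

\begin{proof}
The vector $y':=y-(v^\top y)v=y+O(\rho)$ is orthogonal to $v$.  Hence the
column space of $X$ contains
\[
 Xv=u+h^3Dv=e_1+O(\rho),\qquad(ch^3)^{-1}Xy'=c^{-1}Dy'=z+O(\rho).
\]
These two vectors are within $O(\rho)$ of an orthonormal pair, so they
span the column space and its projector is as stated.  Apply the same
argument to $X^\top$.
\end{proof}

\begin{proposition}[Ranks and projectors]
\label{prop:ranks}
For all sufficiently large $j$, every step contained in $[0,1]$ is
rank-admissible.  For $n\le4j$, we have $u_n=e_1+o(1)$, $v_n=e_1+o(1)$,
and $D_n=O(1)$.  For $n<4j$, the projectors $P_0,Q,P_1$ of step $n$ are,
up to $o(1)$,
\[
 E_{11}+W(n),\qquad E_{11}+W(n+\tfrac12),\qquad E_{11}+W(n+1).
\]
\end{proposition}

\begin{proof}
Set
\[
 \rho_n:=h+\norm{u_n-e_1}+\norm{v_n-e_1}+\norm{D_n-w(t_n)},
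\]
so that $\rho_0=h$.  Consider a step for which $\rho_n$ is below a small
absolute constant, and abbreviate $w_i:=w(t_{n+i})$ for $i=0,\frac12,1$.
These are rank-one projectors annihilated by $E_{11}$.  Since
$|\dot\vartheta|<2/h$, the vector $\nu(\vartheta)$ turns by less than
$\pi/4$ in half a step.  Thus $w_0$, $w_\half w_0$, $w_\half w_1$, and
$w_1$ all have the form $czy^\top$ required in Lemma~\ref{lem:spaces}.

That lemma first gives $P_0=E_{11}+w_0+O(\rho_n)$.  We now go through the
substeps, using \eqref{eq:D} to update $D$ and Lemma~\ref{lem:spaces} to
find each new projector.  Up to $O(\rho_n)$, the results are
\[
\begin{array}{c|l|l}
 \text{substep}&\text{terminal value of }D&\text{new projector}\\
 \hline
 K_1&w_0+(w_\half-w_0)w_0=w_\half w_0&Q=E_{11}+w_\half\\
 S_1&w_\half w_0-w_\half(w_\half-w_0)w_0=w_\half w_0&\\
 L&w_\half w_0+w_\half(w_1-w_0)=w_\half w_1&P_1=E_{11}+w_1\\
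 S_2&w_\half w_1-w_\half(w_1-w_\half)w_1=w_\half w_1&\\
 K_2&w_\half w_1+(w_1-w_\half)w_1=w_1&
\end{array}
\]
By \eqref{eq:range} and Lemma~\ref{lem:spaces}, all five terminal
matrices have rank two.  The last row shows that $\rho_{n+1}\le C_1\rho_n$
with an absolute constant $C_1\ge1$.

Since $C_1^{4j+4}2^{-j^2}\to0$, induction gives
$\rho_n\le C_1^nh=o(1)$ for all $n\le4j+4$ once $j$ is large.  This proves
the estimates and the admissibility of the first $4j+4$ steps.  Afterwards
$R=0$, so by Lemma~\ref{lem:rotation} every substep multiplies $X$ by
rotations and preserves its rank.
\end{proof}

\begin{proposition}[Drift in one step]
\label{prop:drift}
For $0\le n<4j$,
\begin{equation}\label{eq:drift}
 e_2^\top(v_{n+1}-v_n)
 =\frac{\eta h^2}{16}\,W_{22}(n+\tfrac12)
  \bigl(W_{23}(n+1)-W_{23}(n)\bigr)+o(h^2).
\end{equation}
\end{proposition}

\begin{proof}
Let $s_1,\dots,s_5$ be the angles of the five substeps.  By \eqref{eq:uv},
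\begin{equation}\label{eq:v}
 v_{n+1}=e^{(s_4+s_5)\Omega_{P_1}}\,e^{s_3\Omega}\,
 e^{(s_1+s_2)\Omega_{P_0}}\,v_n.
\end{equation}
We compute the two outer angles.  Since $Y^n=E_{11}+o(1)$ and $F$ is
bounded, throughout the step we have $X=E_{11}+o(1)$ and
\[
 F(t,X)=H+o(1),\qquad H:=M(E_{11})=(E_{31}+E_{13})/\sqrt2.
\]
Let $X_*$ be the matrix at which $K_1$ ends and $S_1$ begins, and let
$0\le\tau\le h/2$.  The $K_1$ solution at time $\tau$ before its end and
the $S_1$ solution at time $\tau$ after its start are, respectively,
\[
 X_*-\tau HP_0+o(h),\qquad X_*-\tau QHP_0+o(h).
\]
Subtracting the values of $q$ at these two matrices and integrating over
$\tau$ gives
\[
 s_1+s_2=-\frac{h^2}8\,Dq(E_{11})\bigl[(I-Q)HP_0\bigr]+o(h^2).
\]
Likewise, let $X_{**}$ be the matrix at which $S_2$ ends and $K_2$ begins.
The $K_2$ solution at time $\tau$ after its start is
$X_{**}+\tau HP_1+o(h)$, and the $S_2$ solution at time $\tau$ before its
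end is $X_{**}+\tau QHP_1+o(h)$.  Hence
\[
 s_4+s_5=\frac{h^2}8\,Dq(E_{11})\bigl[(I-Q)HP_1\bigr]+o(h^2).
\]
By Proposition~\ref{prop:ranks}, both arguments in square brackets equal
\[
 \tfrac1{\sqrt2}\bigl(e_3-W(n+\tfrac12)e_3\bigr)e_1^\top+o(1).
\]
Using $Dq(E_{11})[Z]=\eta z_{31}/\sqrt2-z_{11}/\sqrt8$ and
$1-W_{33}=W_{22}$, we obtain
\begin{equation}\label{eq:angles}
\begin{aligned}
 s_1+s_2&=-\frac{\eta h^2}{16}W_{22}(n+\tfrac12)+o(h^2),\\
 s_4+s_5&=+\frac{\eta h^2}{16}W_{22}(n+\tfrac12)+o(h^2).
\end{aligned}
\end{equation}

The middle rotation in \eqref{eq:v} does not change the second component,
because $e_2^\top\Omega=0$.  The outer rotations have angles $O(h^2)$ and
act on vectors $e_1+o(1)$.  Therefore
\[
 e_2^\top(v_{n+1}-v_n)
 =(s_1+s_2)\,e_2^\top\Omega_{P_0}e_1
 +(s_4+s_5)\,e_2^\top\Omega_{P_1}e_1+o(h^2).
\]
Since $\Omega e_1=e_3$, Proposition~\ref{prop:ranks} gives
$e_2^\top\Omega_{P_i}e_1=W_{23}(n+i)+o(1)$ for $i=0,1$.  Inserting
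\eqref{eq:angles} proves \eqref{eq:drift}.
\end{proof}

\section{From the one-step error to the global error}
\label{sec:global}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Propositions~\ref{prop:bounds} and~\ref{prop:ranks} give the bounds and
the rank-admissibility.  The functions
$W_{22}(\theta)=\frac12(1+\cos\frac{\pi\theta}2)$ and
$W_{23}(\theta)=\frac12\sin\frac{\pi\theta}2$ have period four, and
\[
\begin{array}{c|cccc}
 n&0&1&2&3\\
 \hline
 4W_{22}(n+\frac12)&2+\sqrt2&2-\sqrt2&2-\sqrt2&2+\sqrt2\\
 2\bigl(W_{23}(n+1)-W_{23}(n)\bigr)&1&-1&-1&1
\end{array}
\]
The products in \eqref{eq:drift} thus sum to $\sqrt2/2$ over each period.
Summing over $0\le n<4j$, with $e_2^\top v_0=0$, gives
\[
 e_2^\top v_{4j}=\eta\frac{\sqrt2}{32}jh^2+o(jh^2).
\]
By Proposition~\ref{prop:ranks}, it follows that
\[
 Y^{4j}e_2=(e_2^\top v_{4j})\,u_{4j}+O(h^3)
 =\eta\frac{\sqrt2}{32}jh^2e_1+o(jh^2).
\]

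Since $\Omega e_2=0$, the second column $x:=Ae_2$ of the exact solution
satisfies $\dot x=q(A)\Omega x+Re_2$.  As $\Omega$ is skew-symmetric,
\[
 \norm{A(4jh)e_2}\le h^3+4jh\,\eps_j=O(jh^3).
\]
This proves \eqref{eq:asymptotic}, and hence \eqref{eq:lower} for large
$j$.  Finally, $\delta+\eps_j+h_j^2$ is a fixed multiple of $h_j^2$,
whereas the error is at least $(\sqrt2/64)jh_j^2$.  Since $h_j\to0$, no
choice of $C$ and $h_0$ satisfies \eqref{eq:target}.
\end{proof}

\appendix
\section{A closed-form variant with error of order
\texorpdfstring{$h$}{h}}
\label{app:closed}

The lower bound \eqref{eq:lower} exceeds $h^2$ only by a multiple of
$j=\sqrt{\log_2(1/h)}$, so it leaves room for robust orders between one
and two.  These are excluded by letting the forcing turn with the
solution.  The remainder $R$ then depends on $X$, as \eqref{eq:ass2}
permits.

\begin{theorem}
\label{thm:closed}
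There are constants $B_F,L_F,\kappa,C_0$ with the following property.
For every $0<h\le1/4$, some smooth $3\times3$ problem with rank-two
initial data satisfies \eqref{eq:ass1}--\eqref{eq:ass4} with $\delta=0$
and $\eps=C_0h^2$, has a rank-admissible Strang run with stepsize $h$,
and obeys
\[
 \norm{Y^n-A(t_n)}\ge t_nh/17\qquad(t_n\le1).
\]
For this problem class, \eqref{eq:target} therefore remains false if
$h^2$ is replaced by $h^p$ with any $p>1$.
\end{theorem}

\begin{proof}
\emph{The equation.}  Let $G(\alpha):=e^{\alpha\Omega}$.  For $D$ with
zero first row and column, put
\[
 \Gamma(\alpha,\omega,D):=G(\alpha)(E_{11}+h^3D)G(\omega)^\top.
\]
The set $\mathcal K$ of these matrices with $|\alpha|,|\omega|\le3/2$ and
$\norm{h^3D}\le1/2$ is compact and does not depend on $h$.  Define
\[
 \zeta(X):=(XX^\top)_{11}-(XX^\top)_{33}+2\mathrm i\,(XX^\top)_{13},\qquad
 \varphi(X):=\tfrac12\arg\zeta(X),
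\]
with the principal argument.  At $X=\Gamma(\alpha,\omega,D)\in\mathcal K$
we have $\zeta(X)=(1-h^6(DD^\top)_{33})e^{2\mathrm i\alpha}$.  Hence
$\varphi(X)=\alpha$ and, by transposition, $\varphi(X^\top)=\omega$.  Both
functions are smooth on a neighborhood of $\mathcal K$.  Fix a smooth
$\chi$ with compact support in that neighborhood and $\chi=1$ on
$\mathcal K$.  Set
\[
 z(t):=\nu(2t/h-1),\qquad y(t):=\nu(2t/h),\qquad Z(t):=z(t)y(t)^\top,
\]
and
\[
 F(t,X):=\chi(X)\Bigl(\Omega X-\varphi(X)X\Omega
 +h^3G(\varphi(X))\,\dot Z(t)\,G(\varphi(X^\top))^\top\Bigr),
\]
extended by zero.  The first two terms form a fixed, smooth, compactly
supported tangent field.  Since $h^3Z^{(k)}=O(h^{3-k})$ for $k=1,2,3$, the
last term is $O(h^2)$ and \eqref{eq:ass1}--\eqref{eq:ass4} hold with
constants independent of $h$.  On $\mathcal K$, the equation is solved by
$\dot\alpha=1$, $\dot\omega=\alpha$, $\dot D=\dot Z$.  With
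$A^0=Y^0:=\Gamma(0,0,Z(0))$, we get
\[
 A(t)=\Gamma\bigl(t,\,t^2/2,\,Z(t)\bigr).
\]

\emph{The substeps.}  Suppose a substep starts at
$\Gamma(\alpha,\omega,D)$ with
\begin{equation}\label{eq:frames}
 \cQ=G(\alpha)(E_{11}+\hat Q)G(\alpha)^\top,\qquad
 \cP=G(\omega)(E_{11}+\hat P)G(\omega)^\top,
\end{equation}
where $\hat Q,\hat P\in\{E_{22},\,E_{33},\,E_{22}+E_{33}\}$.  Put $a:=0$
if $\hat Q=E_{22}$ and $a:=1$ otherwise, and define $b$ from $\hat P$ in
the same way.  Then $\Omega_\cQ=a\Omega$ and $\Omega_\cP=b\Omega$.  Within
$\mathcal K$, the substep is solved by
\begin{equation}\label{eq:reduced}
 \dot\alpha=\pm a,\qquad\dot\omega=\pm b\alpha,\qquad
 \dot D=\pm\hat Q\dot Z\hat P.
\end{equation}
Indeed, \eqref{eq:frames} persists along \eqref{eq:reduced}: either $a=0$
and $\alpha$ is constant, or $a=1$ and $\cQ$ commutes with $G$.  The same
applies to $\cP$, and substitution in \eqref{eq:substep} verifies the
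claim.

Assume $Y^n=\Gamma(t_n,\omega_n,Z(t_n))$, and let a subscript $i$ on
$z,y,Z$ denote evaluation at $t_{n+i}$.  Put $\hat P_0:=y_0y_0^\top$,
$\hat Q:=z_\half z_\half^\top$, and $\hat P_1:=y_1y_1^\top$.  This triple is
$(E_{22},E_{22},E_{33})$ for even $n$ and $(E_{33},E_{33},E_{22})$ for odd
$n$.  Integrating the equation for $D$ through the five substeps gives,
successively,
\[
 Z_\half\hat P_0,\qquad\hat QZ_0,\qquad\hat QZ_1,\qquad
 Z_\half\hat P_1,\qquad Z_1.
\]
Each has rank one, because $z$ and $y$ turn by $\pi/4$ in half a step.
The first has column direction $z_\half$ and the third has row direction
$y_1$.  Thus the step is rank-admissible, and $Q$ and $P_1$ have the form
\eqref{eq:frames} when they are needed.

\emph{The angles.}  Let $m:=t_{n+\half}$.  For odd $n$, the pairs $(a,b)$
in the five substeps are $(1,1),(1,1),(1,1),(1,0),(1,0)$.  Each K substep
cancels the adjacent S substep in $(\alpha,\omega)$, and $L$ increases
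$\omega$ by the exact amount $hm$.  For even $n$, the pairs are
$(1,0),(0,0),(0,1),(0,1),(1,1)$.  Then $\alpha=m$ during $L$ and $S_2$,
and $\omega$ increases by
\[
 hm-\frac h2\,m+\frac h2\Bigl(m+\frac h4\Bigr)=hm+\frac{h^2}8.
\]
In both cases $\alpha$ ends at $t_{n+1}$.  By induction,
\[
 Y^n=\Gamma\bigl(t_n,\,t_n^2/2+\gamma_n,\,Z(t_n)\bigr),\qquad
 \gamma_n:=\lceil n/2\rceil\,h^2/8.
\]
All these paths stay in $\mathcal K$, since $0\le\alpha\le1$,
$|\omega|\le\frac12+\frac h8+3h<\frac32$, and
$\norm D\le1+h\max\lVert\dot Z\rVert=1+\pi/\sqrt2<4$.

Removing the outer rotations and keeping the first row, we find
\[
 \norm{Y^n-A(t_n)}\ge\norm{G(\gamma_n)e_1-e_1}=2\sin(\gamma_n/2)
 \ge t_nh/17,
\]
because $t_nh/16\le\gamma_n\le1/32$.  The last grid point has
$t_n\ge3/4$, while $\delta+\eps+h^p=o(h)$ for $p>1$.
\end{proof}

\end{document}
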